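# On the Size of Approximate Formulations of Directed Steiner Tree Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider directed Steiner trees with $k$ terminals in a digraph with $n$ nodes. Restricting the depth of the tree gives approximation ratio $k^{\varepsilon}$, both for linear formulations and for algorithms, with exponent $1/\varepsilon+O(1)$ on $n$. We show that this exponent is optimal to first order. Unconditionally, a cost-independent linear formulation with gap $k^{\varepsilon}$ needs $n^{1/\varepsilon-O(1/\sqrt{\varepsilon})}$ inequalities in the worst case. More generally, for a gap $\rho$ between $(\log k)^{\omega(1)}$ and $k^{o(1)}$, the worst-case size exponent is $(1+o(1))\log k/\log\rho$. Under the Strong Exponential Time Hypothesis, ratio $k^{\varepsilon}$ also needs running time $n^{1/\varepsilon-O(1/\sqrt{\varepsilon})}$. For fixed $\varepsilon$, the hard instances are acyclic and have polylogarithmically many terminals.

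## 1. The Result

Consider a simple digraph $G=(V,E)$ with $n$ nodes, a root, and $k$ terminals reachable from the root. A *Steiner arborescence* is an arborescence from the root that contains all terminals. For $c\in\mathbb R^E_+$, let $\mathrm{opt}(c)$ be the least cost of one.

A *formulation* is a linear system, in $x\in\mathbb R^E$ and any additional variables, whose projection $P$ onto $\mathbb R^E$ contains the incidence vectors of all Steiner arborescences. It may depend on $G$ in any way, but not on $c$. Its *size* is its number of inequalities. It has *gap* $\rho$ if

$$\min\{cx\mid x\in P\}\ \ge\ \mathrm{opt}(c)/\rho\qquad\text{for all } c\ge 0 .$$

Balas [4] obtained a compact exact formulation for two terminals from a union of network polyhedra. He noted that for $k$ terminals his approach is exponential in $k$ and polynomial in $n$. Dynamic programming gives exact formulations of size $3^kn^{O(1)}$ [18].

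The exponential in $k$ can be traded for a gap. Trees of depth $i$ lose a factor $O(ik^{1/i})$ [13]. On this basis, the recursive greedy algorithm of Charikar et al. [9] attains ratio $O(i^3k^{1/i})$ in time $O(n^ik^{2i})$. Relaxations of size $n^{O(i)}$ behave similarly [10, 20]. Each further level of depth thus costs a factor $n$, and we ask whether any method can pay less.

For the standard flow relaxation, large gaps were found by Zosin and Khuller [22] and by Li and Laekhanukit [16]. Three recent preprints [23, 24, 25] exclude polylogarithmic ratios in polynomial time, under hypotheses on satisfiability. Of these, [24] finds the exponent of $n$ needed for a polylogarithmic ratio up to a constant factor. In [25], ratio $2^{(\log n)^\gamma}$ is shown to need time $2^{(\log n)^{2-\gamma-o(1)}}$, and the trade-off up to constant factors is left open.

We measure the ratio in terms of $k$ and determine the trade-off together with its leading constant. Logarithms are to base 2. Put

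$$\lambda:=\frac{\log k}{\log\rho},\qquad \Delta:=\sqrt\lambda+\lambda\,\frac{\log\log k}{\log\rho}.$$

Let $e(k,\rho)$ be the least $e$ such that every instance with $k$ terminals has a formulation with gap $\rho$ and size at most $n^e$.

**Theorem 1.** *There is an absolute constant $C$ such that for $k\ge4$ and $(\log k)^C\le\rho\le k$,*

$$|e(k,\rho)-\lambda|\le C\Delta .$$

In particular, no family of formulations of polynomial size has gap $k^{o(1)}$.

The Strong Exponential Time Hypothesis (SETH) states that there is no $\eta>0$ such that, for every $\sigma$, $\sigma$-SAT on $N$ variables can be decided in time $O(2^{(1-\eta)N})$. Algorithms are deterministic throughout.

**Theorem 2.** *There is an absolute constant $C$ such that SETH implies the following for the directed Steiner tree problem.*

*(a) For fixed $i>C^2$ and $\beta$, no algorithm with ratio $O(k^{1/i})$ runs in time $O(n^{i-C\sqrt i}\,k^\beta)$.*

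*(b) For fixed rational $\gamma,\delta\in(0,1)$, no algorithm with ratio $2^{(\log k)^\gamma}$ runs in time $n^{(1-\delta)(\log k)^{1-\gamma}+O(1)}$.*

In both cases the algorithm of [9] matches the exponent of $n$ to first order.

Both lower bounds come from one construction. A path from the root reads a witness of about $\lambda\log n$ bits, one block per node, and keeps only a short digest of each block. Later the path makes assertions about the blocks it has forgotten. True assertions send different branches of the tree to different terminals. A false assertion makes the branches collide, so that many more are needed.

## 2. The Construction

Let $k\ge4$ and $\rho\ge2$. Assume $\Delta\le\lambda/C_1$, where $C_1$ is a large absolute constant. Define

$$b:=\lceil\log\log k\rceil+\Big\lceil\frac{\log\rho}{\sqrt\lambda}\Big\rceil,\quad q:=2^b,\quad d:=\Big\lceil\frac{3+(\log\rho)/b}{64}\Big\rceil,\quad g:=q^{64d-1}.$$

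Since $b/\log\rho\le3\Delta/\lambda$, we have

$$(1)\qquad q\ge\log k\ge\lambda\ge C_1^2,\qquad d\le\sqrt\lambda,\qquad \rho q^3\le q^{64d}\le\rho q^{67}\le\rho^2 .$$

In particular, $q$ exceeds any absolute constant we need.

Let $\ell$ be the largest integer with $q^{64(d+16)\ell}\rho^{2^{18}d}\le k$. Put $t:=128d$ and $\ell_0:=\ell-2t$. From $\rho\le q^{64(d+16)}\le\rho q^{1091}$ we get

$$(2)\qquad \lambda-O(\Delta)\le\ell_0\le\ell\le\lambda\le q .$$

Finally, take any integer $a$ with $\rho^{16}\le a\le\rho^{64}$, so that $a\ge q^{512d}$. Put

$$W:=a^2b,\qquad B:=\ell_0ab,\qquad N:=aB=\ell_0W .$$

A *witness* is a matrix $x\in\mathbb F_2^{a\times B}$.

A *protocol* proceeds in rounds. In round $j$ a coin $r_j$ is drawn uniformly from a set $R_j$, and a prover replies with a bit string $w_j$ of prescribed length. A *rule* declares each complete transcript accepted or rejected.

A *marking of density* $\epsilon$ assigns to every prefix $(r_1,w_1,\dots,r_{j-1},w_{j-1})$ a set of at most $\epsilon|R_j|$ values of $r_j$. A transcript is *marked* if one of its coins lies in the set assigned to the preceding prefix. Markings express a form of round-by-round soundness [7].

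A *sketch protocol* has at most five rounds, at most $a^{2560d}$ coin sequences, and at most $W/2$ message bits in all. Its coins determine a matrix $M$ over $\mathbb F_2$ with $a$ columns, and its last message is a matrix $Z$ of the same shape as $Mx$. A transcript is *faithful to* $x$ if $Z=Mx$. A rule is *sound* if for every witness $x$ there is a marking of density $q^{-320d}$ under which all accepted transcripts faithful to $x$ are marked.

**Theorem 3.** *For every sketch protocol there are an acyclic instance $G$ with $k$ terminals and $W\le\log n\le(1+1/q)W$, an integer $1\le L\le2q$, and for every rule a cost vector $c\ge0$, with the following properties.*

*(i) Every witness $x$ and every prover strategy that is always faithful to $x$ yield a Steiner arborescence. It does not depend on the rule, and its cost is $L+g\Pr[\text{rejection}]$.*

*(ii) If the rule is sound, then $\mathrm{opt}(c)\ge g$.*

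*If $M$ and the rule can be evaluated in time polynomial in $N$, then $G$ and $c$ can be built in time $n^{O(1)}$, with an absolute exponent.*

By (1) and (2), these instances satisfy

$$(3)\qquad g/\rho\ge q^2\ge2L,\qquad n^{\ell_0-1}\le2^N .$$

The proof rests on a lemma that supplies the digests. Let $Y:=\mathbb F_2^{64(d+16)b}$.

**Lemma 4.** *For $T\ge q^{1024d}$ there is a map $\varphi$ from $\mathbb F_2^T\times Y$ to strings of a fixed length at most $2Tq^{-8}$, and there are $Y$-valued maps $\psi_1,\dots,\psi_T$, such that for every table $X\in\mathbb F_2^T$ the map*

$$y\mapsto\psi_j(y,\varphi(X,y))$$

*is a bijection of $Y$ if $X_j=1$, and takes at most $|Y|q^{-64d}$ values if $X_j=0$.*

Storing a table in a polynomial and reporting the polynomial near one point is an idea from simultaneous-message protocols and two-server private information retrieval [3, 5, 14]. There, two related points reveal a table entry. We need large classes of related points, and obtain them from an error-correcting code and a product construction. The aim resembles that of amortized conditional disclosure of secrets [2].

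**Proof.** Let $\kappa:=64b$, and let $U$ be the family of $8\kappa$-subsets of $\{1,\dots,16\kappa\}$. For $u\in U$, let $\mathbb F_2^u$ be the space of vectors supported on $u$, and let $1_u$ be the incidence vector of $u$. For $X\in\mathbb F_2^U$ define

$$F_X(z):=\sum_{u\in U}X_u\prod_{i\in u}z_i,\qquad z\in\mathbb F_2^{16\kappa}.$$

Every monomial other than that of $u$ misses a variable of $u$. Hence for every $h$,

$$(4)\qquad \sum\big(F_X(z):z\in h+\mathbb F_2^u\big)=X_u .$$

A Hamming ball of radius $2\kappa$ in $\mathbb F_2^{8\kappa}$ has fewer than $2^{7\kappa}$ points. A greedy choice of basis therefore gives an injective linear map $G_u:\mathbb F_2^\kappa\to\mathbb F_2^u$ whose image has minimum distance greater than $2\kappa$.

For $z\in h+\mathbb F_2^u$, let $\Phi_{u,h}(z):=s$ if $z$ is within distance $\kappa$ of $h+G_us+1_u$. There is at most one such $s$. If there is none, let $\Phi_{u,h}(z):=0$. By (4), for every $s\in\mathbb F_2^\kappa$,

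$$(5)\qquad \sum_{z\in h+\mathbb F_2^u}\big(\Phi_{u,h}(z)+s\big)F_X(z)=\sum_{z\in h+\mathbb F_2^u}\Phi_{u,h}(z)F_X(z)+X_us .$$

On the left, the coefficient vanishes for all $z$ within distance $\kappa$ of $h+G_us+1_u$. Since $|u|=8\kappa$, the remaining $z$ are within distance $7\kappa$ of $h+G_us$. So the left side can be computed from the values of $F_X$ on that ball.

Now suppose the table is indexed by $U^d$. Write $y=(s_0,s_1,\dots,s_d)$, with $s_0\in\mathbb F_2^{16\kappa}$ and $s_1,\dots,s_d\in\mathbb F_2^\kappa$. A *line* of the table is obtained by choosing $\nu\in\{1,\dots,d\}$ and fixing all coordinates $u_{\nu'}$ with $\nu'\ne\nu$. It is a vector in $\mathbb F_2^U$. For every line, let $\varphi(X,y)$ list the values of its polynomial on the ball of radius $7\kappa$ about

$$s_0+\sum_{\nu'\ne\nu}G_{u_{\nu'}}s_{\nu'} .$$

For $j=(u_1,\dots,u_d)$, put $h:=s_0+\sum_\nu G_{u_\nu}s_\nu$. The ball listed for the line through $j$ in direction $\nu$ has centre $h+G_{u_\nu}s_\nu$. Hence the left side of (5) for that line, with $u=u_\nu$ and $s=s_\nu$, can be computed from $y$ and $\varphi(X,y)$. Call it $o_\nu$, and let $\psi_j$ return $(h,o_1,\dots,o_d)$.

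For fixed $X$ and $j$, (5) shows that $o_\nu$ is a function of $h$, plus $X_js_\nu$. If $X_j=1$, the output determines $s_1,\dots,s_d$ and then $s_0$. If $X_j=0$, the output is determined by $h$, and so takes at most $2^{16\kappa}=|Y|q^{-64d}$ values.

By Hoeffding's inequality, each ball has at most $2^{16\kappa}e^{-\kappa/8}$ points. Also $|U|\ge2^{16\kappa}/(16\kappa+1)$. The length of the digest is thus at most

$$d(16\kappa+1)e^{-8b}|U|^d\le q^{-8}|U|^d .$$

A general table has $T\ge|U|^d$ entries. We pad it, cut it into at most $2T/|U|^d$ tables indexed by $U^d$, and concatenate their digests for the same $y$. ∥

**Proof of Theorem 3.** We first add two rounds that reduce the claim $Z=Mx$ to one short assertion about each of $\ell$ blocks. They are a sum-check on a tensor code, as in [19].

*The blocks.* Identify $\mathbb F_2^b$ additively with $\mathbb F_q$, and read $x$ as a sequence $x^1,\dots,x^{\ell_0}\in\mathbb F_q^{a\times a}$. Fix distinct $\xi_1,\dots,\xi_\ell\in\mathbb F_q$, and encode $x$ by the blocks

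$$X_i:=\sum_{\nu=1}^{\ell_0}\xi_i^{\nu-1}x^\nu,\qquad i=1,\dots,\ell .$$

Any $\ell_0$ of the blocks can be prescribed arbitrarily, and they determine $x$. Encode $Z$ in the same way as $Z_1,\dots,Z_\ell$. Since $M$ is a 0-1 matrix, the encoding of $Mx$ is $MX_1,\dots,MX_\ell$.

We need a list $\Gamma$ of vectors in $\mathbb F_q^a$ such that every $z\ne0$ is orthogonal to at most a fraction $4/q$ of them. Let $|\Gamma|$ be the power of two in $[aq^2,2aq^2)$. Choose the vectors one at a time, and let $n_z$ count those orthogonal to $z$. A random choice multiplies $\sum_{z\ne0}2^{n_z}$ by $1+1/q$ on average, so some choice does no worse. At the end $2^{n_z}\le q^ae^{|\Gamma|/q}$, whence $n_z\le4|\Gamma|/q$. This takes time $q^{O(a)}$.

Evaluating a random polynomial of degree less than $t$ over the field of order $|\Gamma|$ gives $\ell$ uniform, $t$-wise independent members of $\Gamma$. This uses a coin with $|\Gamma|^t$ values.

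*The additional rounds.* In the first, such a coin selects $\gamma_1,\dots,\gamma_\ell$, and the prover sends $\eta_1,\dots,\eta_\ell\in\mathbb F_q^a$. In the second, such a coin selects $\gamma'_1,\dots,\gamma'_\ell$, and the reply is empty. The extended rule accepts if the given rule accepts and $M\eta_i=Z_i\gamma_i$ for all $i$.

An *assertion* is a triple $(\gamma,\gamma',\xi)\in\Gamma\times\Gamma\times\mathbb F_q$. It is *true* for a block $X$ if $\gamma'^{\,T}X\gamma=\xi$. A complete transcript makes the assertions

$$\tau_i:=(\gamma_i,\gamma_i',\gamma_i'^{\,T}\eta_i),\qquad i=1,\dots,\ell .$$

A prover faithful to $x$ can send $\eta_i=X_i\gamma_i$. Then the new checks pass, and every $\tau_i$ is true for $X_i$.

If the given rule is sound, we claim the following.

(6) *For arbitrary blocks $X_1,\dots,X_\ell$, there is a marking of density $1/g$ under which every accepted transcript with all $\tau_i$ true is marked.*

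For each set $I$ of $\ell_0$ indices, let $x_I$ be the witness whose encoding agrees with the given blocks on $I$. In the original rounds, use the union of the markings for all $x_I$. Its density is at most $\ell^{2t}q^{-320d}\le1/g$. An accepted transcript not marked in these rounds has $Z\ne Mx_I$ for every $I$. Therefore $Z_i\ne MX_i$ for more than $2t$ indices.

Take the first $2t$ such indices, and mark the next coin if $(Z_i-MX_i)\gamma_i=0$ for at least $t$ of them. The density is at most $\binom{2t}{t}(4/q)^t\le(16/q)^t\le1/g$. If this coin is unmarked and the transcript is accepted, then $\eta_i\ne X_i\gamma_i$ for at least $t$ indices.

Take the first $t$ of these, and mark the last coin if $\gamma_i'^{\,T}(\eta_i-X_i\gamma_i)=0$ for all of them. The density is at most $(4/q)^t$. If this coin is also unmarked, some $\tau_i$ is false. In either additional round, nothing is marked after a prefix with too few indices of the required kind. This proves (6).

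The extended protocol has $p\le7$ rounds and at most $W/2+\ell ab\le W$ message bits. Its set $R$ of coin sequences satisfies $|R|\le a^{3072d}\le\rho^{2^{18}d}$. Hence $k_0:=|R||Y|^\ell\le k$.

*The digraph.* Apply Lemma 4 to the table of truth values of all assertions about a block $X$, and write $\varphi(X,y)$ for its digest. Here $a^2\le T=|\Gamma|^2q\le4a^2q^5$, so a digest has at most $8a^2q^{-3}$ bits. Below, $m_i$ ranges over all strings of that length, $y_i$ and $u_i$ over $Y$, and $X_i$ over $\mathbb F_q^{a\times a}$.

Besides the root, $G$ has these nodes:

- for $i=1,\dots,\ell$, the *block nodes* $(y_1,m_1,\dots,y_{i-1},m_{i-1};X_i)$, each of price $|Y|^{-(i-1)}$;
- for $j=0,\dots,p$, the *transcript nodes* $(y_1,m_1,\dots,y_\ell,m_\ell;r_1,w_1,\dots,r_j,w_j)$, each of price $(|Y|^\ell|R_1|\cdots|R_j|)^{-1}$;
- the $k_0$ terminals $(r;u_1,\dots,u_\ell)$, with $r\in R$.

The root has an arc to every block node with $i=1$. An arc out of a block node appends $y_i$ and $m_i=\varphi(X_i,y_i)$, for any $y_i$. It also replaces $X_i$ by any $X_{i+1}$, or by the empty transcript if $i=\ell$. An arc out of a transcript node with $j<p$ appends any pair $(r_{j+1},w_{j+1})$. Each of these arcs costs the price of its head.

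A node with a complete transcript has one outgoing arc. It leads to the terminal

$$(r;\ \psi_{\tau_1}(y_1,m_1),\dots,\psi_{\tau_\ell}(y_\ell,m_\ell)),$$

where $r$ is the coin sequence of the transcript. This arc costs $0$ if the transcript is accepted, and $g/k_0$ otherwise. Finally, we join $k-k_0$ dummy terminals to the root at cost $0$ and ignore them from now on.

There are $L:=\ell+p+1\le2q$ priced layers. The first has $2^W$ nodes, and none has more than $k\,2^{W+8a^2/q^2}$. This gives the bounds on $n$. The maps of Lemma 4 can be evaluated in time polynomial in $W$, which gives the construction time.

*Proof of (i).* Always use the block $X_i$ of the encoding of $x$. Branch on all $y_i$ and all coins, and follow the prover's strategy, extended by $\eta_i=X_i\gamma_i$. Each priced layer contributes cost 1. All assertions are true. So by Lemma 4, for each $r$ the sequences $(y_1,\dots,y_\ell)$ correspond bijectively to the terminals $(r;u_1,\dots,u_\ell)$. The last arcs contribute $g\Pr[\text{rejection}]$.

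*Proof of (ii).* Fix a Steiner arborescence. We charge each terminal to an arc on its path from the root, so that an arc $e$ receives at most $c_ek_0/g$ terminals. Summing over the arcs then proves (ii).

The path to a terminal determines blocks $X_1,\dots,X_\ell$ and a transcript. If the transcript is rejected, we charge the last arc. That arc costs $g/k_0$ and receives one terminal.

Suppose the transcript is accepted and some assertion is false. Let $\tau_i$ be the first false one, and charge the arc entering the $i$-th block node $v$. The path from the root to $v$ is unique, so it fixes $X_1,\dots,X_i$ and $y_1,\dots,y_{i-1}$.

For each $r$, the first two entries of every assertion are fixed. The true assertions $\tau_1,\dots,\tau_{i-1}$ are therefore determined, and so are $u_1,\dots,u_{i-1}$. There are at most $q$ choices for $\tau_i$. By Lemma 4, they allow at most $q|Y|q^{-64d}=|Y|/g$ values of $u_i$. Thus the arc receives at most $|R||Y|^{\ell-i+1}/g$ terminals, as required.

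Suppose finally that the transcript is accepted and all assertions are true. By (6), some coin $r_j$ is marked for these blocks. Charge the arc entering the transcript node $v$ that holds the first $j-1$ rounds. The path to $v$ fixes all $X_i$ and $y_i$, and hence the marking. As the assertions are true, the terminal is determined by $r$. At most $|R_j|\cdots|R_p|/g$ coin sequences continue the prefix at $v$ with a marked $r_j$. This is again the required bound. ∥

## 3. An Application: Linear Formulations

For Theorem 1 we need many sound rules that no small linear system can certify together. We take them from a random system of equations, following Grigoriev [12]. Write $|\mu|$ for the number of nonzero entries of a vector $\mu$.

**Lemma 5.** *There are a system $Az=\omega$ of $m\le aq$ equations in $z\in\mathbb F_q^a$, and a function $D:\mathbb F_q^a\to\mathbb R$, with the following properties.*

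*(i) Each equation involves at most $2a/q^2$ variables, and every $z$ satisfies at most a fraction $q^{-1/4}$ of the equations.*

*(ii) $D$ is a sum of at most $2^a$ additive characters with signs, and its mean is 1.*

*(iii) Let $S\subseteq\{1,\dots,a\}$ with $|S|\le(1-3/q)a$, and let $D_S$ be the average of $D$ over the variables outside $S$. Then $D_S\ge0$, and $D_S(z)=0$ whenever $z$ violates an equation supported in $S$.*

**Proof.** Let $m:=a2^{\lfloor b/2\rfloor}$. Independently, make each entry of $A$ uniform in $\mathbb F_q$ with probability $q^{-2}$, and zero otherwise. For $\mu\in\mathbb F_q^m$, the entries of $\mu A$ are independent, and each is nonzero with probability

$$\big(1-(1-q^{-2})^{|\mu|}\big)(1-1/q).$$

By Hoeffding's inequality, $|\mu A|$ deviates from its mean by more than $a/(4q^2)$ with probability at most $2e^{-a/(8q^4)}$. At most $(mq)^{2q^3}$ vectors $\mu$ have $|\mu|\le2q^3$, and $a\ge q^{512}$. So we can fix $A$ such that its rows have at most $2a/q^2$ nonzero entries, and

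$$(7)\qquad \mu A\ne0\ \text{ if } 1\le|\mu|\le2q^3,\qquad |\mu A|>(1-3/q)a\ \text{ if } q^3<|\mu|\le2q^3 .$$

For uniform $\omega$, the probability that some $z$ satisfies $4a$ equations is at most $q^a\binom{m}{4a}q^{-4a}\le q^{-a}$. Since $4a/m\le q^{-1/4}$, some $\omega$ gives (i).

Let $\chi(\xi):=(-1)^{\mathrm{Tr}\,\xi}$, and define

$$D(z):=\sum\big(\chi(\mu(Az-\omega)):|\mu|\le q^3\big).$$

There are at most $(mq)^{q^3}\le2^a$ terms. Averaging outside $S$ keeps exactly the terms for which $\mu A$ is supported in $S$. Call the set of these $\mu$ $\Lambda_S$.

A linear combination of two members of $\Lambda_S$ has at most $2q^3$ nonzero entries, and by (7) it has at most $q^3$. Hence $\Lambda_S$ is a subspace. It follows that $D_S(z)=|\Lambda_S|$ if $\mu(Az-\omega)=0$ for all $\mu\in\Lambda_S$, and $D_S(z)=0$ otherwise.

The unit vector of an equation supported in $S$ belongs to $\Lambda_S$, which gives (iii). Also $\Lambda_\emptyset=\{0\}$ by (7), which gives (ii). ∥

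**Proof of Theorem 1.** *Lower bound.* We may assume $\Delta\le\lambda/C_1$, since otherwise the bound is trivial for $C\ge C_1$.

We use a sketch protocol with one round. The coin is a sequence of $1280d$ equations from Lemma 5. The matrix $M$ selects the rows $x_j$ of $x$ for which $z_j$ occurs in one of these equations, and is padded with zero rows. There are at most $a^{2560d}$ coins. The matrix $Z$ has at most $2560d\,aB/q^2\le W/2$ bits, because $d\le\sqrt q$ and $\ell_0\le q$. Let $G$ be the instance given by Theorem 3.

Call a pair $(j,w)\in\{1,\dots,a\}\times\mathbb F_2^B$ a *cell*. For a map $\alpha$ from the cells to $\mathbb F_q$, write

$$\alpha(x):=(\alpha(1,x_1),\dots,\alpha(a,x_a)).$$

Each $\alpha$ defines a rule: apply $\alpha$ to the rows reported in $Z$, and accept if the resulting values satisfy all the drawn equations. By Lemma 5(i), each of these rules is sound. Let $c^\alpha$ be its cost vector.

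Let $f(z)$ be the probability that $z$ violates at least one drawn equation. By Theorem 3(i), each witness $x$ gives a single arborescence, whose cost under $c^\alpha$ is $L+gf(\alpha(x))$.

Take a formulation with gap $\rho$ and size $s$. By Theorem 3(ii) and (3), every point of its projection has cost at least $2L$ under every $c^\alpha$. By Farkas' lemma, the slack of this inequality is a nonnegative combination of the $s$ slacks of the formulation and the constant 1. Evaluate it at a fixed extension of each of our arborescences, and divide by $g$. We obtain the usual factorization [6, 21]:

$$(8)\qquad f(\alpha(x))-L/g=\sum_\nu u_\nu(\alpha)v_\nu(x),\qquad u_\nu,v_\nu\ge0,$$

with at most $s+1$ terms.

We will show that $s+1\ge2^{N-4W}$, so we may assume $s+1\le2^N$. The argument adapts that of Chan, Lee, Raghavendra and Steurer [8]. Expectations are over uniform $\alpha$.

Drop zero terms, and scale so that $\mathbb Eu_\nu=1$. Since the left side of (8) is at most 1, we have $\sum_\nu v_\nu(x)\le1$. Call $\nu$ *flat* if $\max u_\nu\le2^{2N}$. For the other indices, $v_\nu(x)\le2^{-2N}$ for all $x$.

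Fix a flat $\nu$, and put $\theta:=2^{-2a}$. Call an additive character $\zeta$ of $\alpha$ *heavy* if it depends on at most $a$ cells and $|\mathbb Eu_\nu\zeta|\ge\theta$. Suppose $\zeta_1,\dots,\zeta_h$ are heavy and independent over $\mathbb F_2$. They are then independent uniform signs. After changing signs so that $\mathbb Eu_\nu\zeta_i\ge\theta$, Jensen's inequality gives

$$e^{\theta^2h}\le\mathbb E\,u_\nu e^{\theta(\zeta_1+\dots+\zeta_h)}\le2^{2N}e^{\theta^2h/2}.$$

Thus $h\le4N2^{4a}$; this is Chang's lemma. Every heavy character is a product of members of a maximal independent family. So all heavy characters depend only on the cells of a set $H_\nu$, with $|H_\nu|\le4aN2^{4a}\le2^{5a}$.

Let $S_\nu(x):=\{j\mid(j,x_j)\in H_\nu\}$. We claim that

(9) *every witness $x$ has a flat $\nu$ with $|S_\nu(x)|>(1-3/q)a$.*

Suppose $x$ has none. Multiply (8) by $D(\alpha(x))$ and take expectations. The vector $\alpha(x)$ is uniform. Lemma 5(iii), applied to the variables of each drawn sequence, shows that $Df$ has mean 0. Hence the left side becomes $-L/g$.

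On the right, the indices that are not flat contribute at least $-2^N2^{-2N}2^a$. For a flat $\nu$, put $S:=S_\nu(x)$. Then $D_S\ge0$. Moreover, $(D-D_S)(\alpha(x))$ is a signed sum of at most $2^a$ characters. Each depends on at most $a$ cells, one of them outside $H_\nu$, so none is heavy. Therefore $\mathbb E\,u_\nu D(\alpha(x))\ge-2^a\theta=-2^{-a}$.

Together these estimates give $L/g\le2^{-a}+2^{a-N}$. This is false, because $g\le a$ and $N\ge2a$. So (9) holds.

For uniform $x$ and fixed flat $\nu$, the events $j\in S_\nu(x)$ are independent, each of probability at most $2^{5a-B}$. Hence (9) implies

$$1\le(s+1)\,2^a\,2^{-(B-5a)(1-3/q)a}.$$

Thus $\log(s+1)\ge N-3N/q-6a^2\ge N-4W$. By (3) and $W\le\log n$, we get $s\ge n^{\ell_0-6}$. Now (2) gives $e(k,\rho)\ge\lambda-O(\Delta)$.

*Upper bound.* This part is standard and rests on two known facts.

- With shortest-path distances as costs, there is a Steiner arborescence of depth at most $i$ and cost at most $\vartheta\,\mathrm{opt}(c)$, where $\vartheta=O(ik^{1/i})$ [13].
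- On a rooted tree of depth $i$ with $k$ groups of nodes, the relaxation asking for edge capacities that support a unit flow from the root to each group has integrality gap $O(i\log k)$ ([11]; see also [10]).

Form the tree of all node sequences that start at the root and take at most $i$ steps. The group of a terminal consists of the sequences ending in it. Write down the flow relaxation on this tree.

For each ordered pair $(u,v)$ of distinct nodes, add a $u$-$v$ flow in $G$. Its value is the total capacity of the tree edges that append $v$ to a sequence ending in $u$. Require $\vartheta x$ to dominate the sum of these flows. The system has size $n^{i+O(1)}$.

For every $c\ge0$, its minimum lies between $\mathrm{opt}(c)/O(i^2k^{1/i}\log k)$ and $\mathrm{opt}(c)$. Its projection is closed upwards, so by separation it contains every Steiner arborescence. Since $\rho\ge(\log k)^C$, the gap is at most $\rho$ for a suitable

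$$i=\lambda+O(1+\lambda\log\log k/\log\rho).$$

Hence $e(k,\rho)\le\lambda+O(\Delta)$. ∥

## 4. Another Application: Approximation Algorithms

We now apply Theorem 3 to a single rule that tests a formula. Algebraic protocols were used to create approximation gaps under SETH by Abboud, Rubinstein and Williams [1]. The protocol below is a version of the sum-check protocol [17].

**Lemma 6.** *Fix $\sigma$, and let $a$ be large in terms of $\sigma$. For every $\sigma$-CNF formula with at most $a^3$ clauses in the $N$ entries of $x$, there are a sketch protocol and a rule, computable in time polynomial in $N$, with the following properties. If $x$ satisfies the formula, some prover faithful to $x$ is always accepted. If the formula is unsatisfiable, the rule is sound.*

**Proof.** Let $K$ be a field of characteristic 2 with $a^4\le|K|<2a^4$. Fix $H\subseteq K$ with $|H|=a$. Index the rows of $x$ by $H$, and the clauses by points of $H^3$. By repeating literals, we may assume that each clause has exactly $\sigma$ of them.

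For $\nu=1,\dots,\sigma$, let $f_\nu(h)$ be 1 if literal $\nu$ of clause $h$ is false under $x$. Let it be 0 otherwise, and at unused points. Extend $f_\nu$ to a polynomial on $K^3$ of degree less than $a$ in each variable. Each value of this polynomial is a known affine function of the entries of $x$.

The first coin is $\theta\in K$. Number the points of $H^3$ from 0 to $a^3-1$. Let $f_0$ be the polynomial, again of degree less than $a$ in each variable, with value $\theta^j$ at point number $j$. The prover claims that

$$(10)\qquad \sum_{h\in H^3}f_0(h)f_1(h)\cdots f_\sigma(h)=0 .$$

This holds if $x$ satisfies the formula. Otherwise the left side is a nonzero polynomial in $\theta$ of degree less than $a^3$, and we mark its roots.

The next three coins fix the three variables in turn. Before each, the prover sends a univariate polynomial of degree at most $(\sigma+1)a$. It is claimed to be the sum over the later variables, with the earlier ones fixed. The rule checks that its sum over $H$ equals the current claim, and its value at the coin becomes the new claim.

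We mark the coin if the polynomial is wrong but agrees there with the correct one. If $x$ violates the formula, all checks pass and no coin is marked, we end with a false claim about $(f_0\cdots f_\sigma)(h^*)$, where $h^*\in K^3$ consists of the three coins.

Let $x(J)\in K[J]^B$ have degree less than $a$ and interpolate the rows of $x$ on $H$. There are known constants $\beta_\nu$, and known $A_\nu(J)\in K[J]^B$ of degree less than $a$, such that

$$f_\nu(h^*)=\beta_\nu+\sum_{J\in H}\langle A_\nu(J),x(J)\rangle,\qquad\nu=1,\dots,\sigma .$$

The prover sends $\sigma$ polynomials of degree less than $2a$, claimed to be these inner products. The rule derives the values $f_\nu(h^*)$ from them and checks the last claim. If that claim is false and the check passes, one of the polynomials is wrong.

The fifth coin is $J^*\in K$. We mark it if a wrong polynomial agrees there with the correct one. The vector $x(J^*)$ is a known $K$-linear combination of the rows of $x$. Expanding its coefficients in a basis of $K$ over $\mathbb F_2$ gives a matrix $M$ with $\log|K|$ rows, such that $Mx$ determines $x(J^*)$. The rule reads $x(J^*)$ from $Z$ and checks all $\sigma$ polynomials at $J^*$.

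A truthful prover with a satisfying $x$ passes every check. If $x$ violates the formula, every accepted transcript faithful to $x$ is marked. The marking has density at most $a^3/|K|\le1/a\le q^{-320d}$. There are $|K|^5$ coin sequences, and the number of message bits is $O((\sigma a+B)\log a)\le W/2$. ∥

**Proof of Theorem 2.** Take a $\sigma$-CNF formula on $N_0$ variables, with $N_0$ large. By the sparsification lemma [15], for every $\eta>0$ it can be written, in time $2^{\eta N_0}N_0^{O(1)}$, as a disjunction of at most $2^{\eta N_0}$ such formulas with $O(N_0)$ clauses each. We treat these one at a time.

For (a), we may take $i$ to be an integer, at the cost of increasing $C$. Let $\rho$ be the largest power of two with $\rho^{34}\le N_0$, and let $k:=\rho^{i-1}$. Then $\lambda=i-1$ and $\Delta=\sqrt{i-1}+o(1)$.

For (b), let $k:=2^j$ and $\rho:=2^{\lceil j^\gamma\rceil}$, with $j$ as large as possible subject to $\rho^{34}\le N_0$. Then $\lambda=(1+o(1))(\log k)^{1-\gamma}$ and $\Delta=o(\lambda)$.

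In both cases $\Delta\le\lambda/C_1$, provided $C$ is large. Also $N_0\le\rho^{68}$, and the assumed algorithm has ratio at most $\rho$ on instances with $k$ terminals. Put

$$a:=\big\lceil\sqrt{N_0/(\ell_0b)}\,\big\rceil .$$

Since $\ell_0b\le q^2\le\rho^2$, we have $\rho^{16}\le a\le\rho^{64}$. Moreover $N_0\le N=(1+o(1))N_0$, and the formula has at most $a^3$ clauses.

Lemma 6 and Theorem 3 give an instance with $\mathrm{opt}(c)\le L$ if the formula is satisfiable, and $\mathrm{opt}(c)\ge g\ge2\rho L$ otherwise. The algorithm distinguishes the two cases.

In case (a), $k\le(\log n)^i$. By (2), for large $C$ the instance is built and solved in time $O(n^{\ell_0-2})$. By (3) and $\ell_0\le i$, this is $O(2^{(1-1/i)N})$. In case (b), (2) and (3) bound the time by $2^{(1-\delta+o(1))N}$.

Taking $\eta=1/(2i)$ in case (a), or $\eta=\delta/2$ in case (b), leaves an exponential saving that does not depend on $\sigma$. This contradicts SETH. ∥

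Our instances have $\log n\ge\rho$, so they have far fewer terminals than nodes. Theorems 1 and 2 concern the ratio as a function of $k$. They do not settle the trade-off when $k$ is a fixed power of $n$, and they do not contain the bounds of [23, 24, 25] stated in terms of $n$. For gap $k^{1/i}$ and large $k$, the size exponent lies between $i-O(\sqrt i)$ and $i+O(1)$. We do not know whether a saving of order $\sqrt i$ is possible.
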